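# Optimal Deterministic Rates for High-Dimensional Smooth Convex Optimization over Networks with Polynomial-Size Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how message size governs the number of communication rounds in high-dimensional smooth convex optimization over a network. The agents minimize the average of their convex costs on the unit ball of $\mathbb R^n$. Local computation is free, and each message has $n^\beta$ words, where $\beta\ge1$. For costs whose derivatives of all orders are bounded by one, the best dimension-independent error of a deterministic $T$-round protocol on a fixed network is $T^{-(3\lfloor\beta/2\rfloor+2)}$, up to logarithmic factors. Thus Hessian-sized messages give the rate $T^{-5}$, and messages of $n^{3.99}$ words give no more, even for convex quartic polynomials. The lower bound makes no assumption on what the messages contain. It extends to randomized protocols when $\lfloor\beta\rfloor$ is even. We also find the optimal deterministic rate for every finite order of smoothness.

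## 1 Introduction

Cubic regularization gave Newton's method global complexity guarantees [17]. Later work identified $k^{-(3p+1)/2}$ as the optimal error after $k$ calls to an oracle of order $p$, for convex functions with Lipschitz $p$-th derivative [7, 12, 14, 15]. When the third derivative is Lipschitz, gradients and Hessians already give the rate $k^{-5}$, up to logarithms [11, 16].

Uribe and Jadbabaie [20] brought cubic regularization to networks. Their method converges as $O(k^{-3})$ in outer iterations, but each iteration takes many rounds of vector exchanges. They asked whether optimal rates can be reached over networks, whether the $k^{-5}$ methods and other high-order methods can be decentralized, and how much communication is needed. More recent decentralized cubic methods save rounds by exchanging full Hessians [2].

Oracle lower bounds do not say how far this can go. An agent knows its entire cost and may send any encoding of it. The classical hard function for $k$ oracle calls is described by $O(kn)$ numbers, so in high dimension it fits into one Hessian-sized message.

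This paper finds the limit for the problem

$$
f^*=\min_{x\in Q}\Big\{f(x)\triangleq\frac1m\sum_{i=1}^m f^i(x)\Big\},\tag{1}
$$

where $Q$ is the Euclidean unit ball of $\mathbb R^n$ and only agent $i$ knows the convex function $f^i$. Suppose that all derivatives are bounded by one and the network is fixed. Up to logarithms, the optimal dimension-independent rates of deterministic protocols are as follows.

| Message size $n^\beta$ | Error after $T$ rounds | Derivative orders to send | Hard costs |
|---|---|---|---|
| $1\le\beta<2$ | $T^{-2}$ | $1$ | convex quadratics |
| $2\le\beta<4$ | $T^{-5}$ | $1,2$ | convex quartics |
| $4\le\beta<6$ | $T^{-8}$ | $1,2,4$ | convex sextics |
| $2j\le\beta<2j+2$ | $T^{-(3j+2)}$ | $1,2,4,\dots,2j$ | convex, degree $2j+2$ |

The *main contributions* are the following.

- We prove these lower bounds for all deterministic protocols, in dimension polynomial in the number of agents and the inverse accuracy. When $\lfloor\beta\rfloor$ is even, which includes Hessian-sized messages, we prove them for all randomized protocols.
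- We construct convex forms of even degree $q$, with bounded derivatives, that hide a hard chain among almost $n^{q-1}$ decoy links. A resampling argument shows that a deterministic protocol with few rounds must pay almost $n$ bits for each decoy.
- We give a protocol with finite-precision messages that attains the rates on every connected network. It combines known acceleration ideas [3, 12]. On paths, cycles and grids, its dependence on the diameter is also optimal up to logarithms.

Section 2 states the model, the algorithm and the main result. Section 3 analyzes the algorithm. Section 4 constructs the hard costs, and Sections 5 and 6 prove the lower bounds. Section 7 discusses related work and open problems, and Section 8 concludes.

**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. We write $\nabla^jf(x)[h]^j$ for the $j$-th directional derivative and $t_+=\max\{t,0\}$. For a matrix $A$, the submatrix with rows in $S$ is $A_S$. A single row is treated as a column vector. Entropy $H$ and mutual information $I$ are measured in bits. The positive constants $c,C$ may change from line to line.

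## 2 Problem Statement, Algorithm, and Main Result

There are $m\ge2$ agents on a connected undirected graph $\mathcal G$ of diameter $D$. Fix an accuracy $\varepsilon\in(0,1/2]$, a real number $\beta\ge1$, and a smoothness order $s\in\{1,2,\dots\}\cup\{\infty\}$.

**Assumption 2.1 (Smoothness).** Each $f^i$ belongs to the class $\mathcal F_s$ of convex $C^s$ functions $g:\mathbb R^n\to\mathbb R$ such that $\nabla^jg$ is $1$-Lipschitz on $2Q$ for every integer $0\le j\le s$.

**Definition 2.2 (Protocols).** In each round, every agent sends each neighbor a string of $B=\lceil n^\beta\log_2(mn/\varepsilon)\rceil$ bits. Its messages and its output $x^i\in Q$ are arbitrary functions of its cost and the messages it has received. The graph and all parameters are public. A protocol is *$\varepsilon$-accurate* if $f(x^i)-f^*\le\varepsilon$ for all $i$ whenever Assumption 2.1 holds. A randomized protocol may use shared randomness and must succeed with probability at least $2/3$ on every input.

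**Definition 2.3.** The graph is *$(\alpha,\Delta)$-separated* if it has two sets of $\alpha m$ agents each at distance at least $\Delta$, where $\Delta\ge1$ is an integer.

Every graph is $(1/m,D)$-separated. On paths, cycles, square grids and complete graphs, both $\alpha$ and $\Delta/D$ can be bounded below by absolute constants.

The rate is governed by the *effective order*

$$
p=\min\{s,\;2\lfloor\beta/2\rfloor+1\}.\tag{2}
$$

**Theorem 2.4 (Main Result).** There are constants $c,C>0$, depending only on $s$ and $\beta$, with the following properties.

(i) For every $\mathcal G$ and $n$, Algorithm 1 is a deterministic $\varepsilon$-accurate protocol with at most
$$
C\,D\,\varepsilon^{-2/(3p+1)}\log(1/\varepsilon)
$$
rounds.

(ii) Let $\mathcal G$ be $(\alpha,\Delta)$-separated and let $n\ge(m/\varepsilon)^C$. Every deterministic $\varepsilon$-accurate protocol needs
$$
T\ge\Delta\Big(\frac{c\,(\alpha/\varepsilon)^{2/(3p+1)}}{\log n}-2\Big)
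$$
rounds. If $p=2\lfloor\beta/2\rfloor+1$, this holds even when all costs are promised to be polynomials of degree at most $p+1$.

(iii) If $\lfloor\beta\rfloor$ is even or $s\le\beta$, then under the hypotheses of (ii) every randomized $\varepsilon$-accurate protocol needs $T\ge\Delta\big(c(\alpha/\varepsilon)^{2/(3p+1)}-2\big)$ rounds.

Taking $n=\lceil(m/\varepsilon)^C\rceil$ shows that $2/(3p+1)$ is the optimal dimension-independent exponent for deterministic protocols on every fixed network.

The algorithm uses the gradient and the even-order derivatives, through the model

$$
\hat f_x(h)\triangleq\langle\nabla f(x),h\rangle+\sum_{\substack{2\le l\le p\\ l\text{ even}}}\frac{2}{l!}\nabla^lf(x)[h]^l.\tag{3}
$$

All agents perform the same computations and break ties by the same rule, so they hold identical iterates. The constant $\kappa=\kappa(p)$ comes from Lemma 3.1.

**Algorithm 1: Decentralized Even-Order Method**

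1. Set $x=0$. For $E=1,\frac12,\frac14,\dots$, while $E>\varepsilon$, run Steps 2–4.
2. Set $\theta=E^{2/(3p+1)}$, $r=\theta^{3/2}$, $\lambda=r^{p-1}$, $\delta=10^{-4}\lambda\theta^6$, $K=\lceil4/\theta\rceil$, $x_0=x$ and $v_0=0$.
3. For $k=0,\dots,K-1$:
   - set $y_k=(1-\theta)x_k+\theta v_k$;
   - obtain $x_{k+1}$ from Algorithm 2 with input $(y_k,r,\lambda,\delta)$;
   - let $v_{k+1}$ be the projection of $v_k+(x_{k+1}-y_k)/\theta$ onto $Q$.
4. Set $x=(x_1+\dots+x_K)/K$.
5. Output $x$.

**Algorithm 2: Decentralized Proximal Solver**, with input $(y,r,\lambda,\delta)$

1. Set $\zeta=\delta r/(64\kappa)$. For $\rho=r,2r,4r,\dots$, run Steps 2–4.
2. Set $x=y$ and $Q_\rho=\{u\in Q:\|u-y\|\le\rho\}$.
3. Repeat $\lceil(2\kappa\rho/r)\ln(4/\delta)\rceil$ times:
   - aggregate rounded local derivatives to obtain a common polynomial $\tilde f_x$ with $|\tilde f_x-\hat f_x|\le\zeta$ on $Q$;
   - replace $x$ by $x+h$, where $h$ minimizes $\tilde f_x(h)+\lambda\langle x-y,h\rangle+2\lambda\|h\|^2$ subject to $\|h\|\le r$ and $x+h\in Q_\rho$.
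4. If $\|x-y\|\le\rho/2$, return $x$.

*Proof Sketch (Theorem 2.4).* Convexity lets the even Taylor terms control the odd ones, which gives (i). For the lower bounds, we split a chain of length $k$ between two distant groups of agents. An output nearly orthogonal to the last vector of the chain has error $\Omega(k^{-(3p+1)/2})$. We hide the chain among almost $n^p$ random links and subtract their expected contribution. A very small regularizer then restores convexity. The links form a branching graph, and the chain continues where the two groups hold equal $n$-bit labels. We resample labels, consistently with the transcript, so that each exchange advances only $O(\log n)$ steps along the chain. ∎

## 3 Proof of Theorem 2.4(i): Proximal Steps from Even-Order Derivatives

Fix $y\in Q$, $0<r\le1$ and $\lambda=r^{p-1}$. Define
$$
\Phi(x)=f(x)+\tfrac\lambda2\|x-y\|^2,\qquad \hat\Phi_x(h)=\hat f_x(h)+\lambda\langle x-y,h\rangle+2\lambda\|h\|^2 .
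$$

**Lemma 3.1.** There is $\kappa=\kappa(p)\ge1$ such that, for $x\in Q$ and $\|h\|\le r$,
$$
\kappa\,\hat\Phi_x(h/\kappa)\le\Phi(x+h)-\Phi(x)\le\hat\Phi_x(h).
$$

*Proof.* Let $\psi(t)=f(x+th)-f(x)-t\langle\nabla f(x),h\rangle\ge0$ and $c_l=\nabla^lf(x)[h]^l/l!$. For $|t|\le1$, Taylor's theorem gives
$$
\Big|\psi(t)-\sum_{l=2}^pc_lt^l\Big|\le\frac{\|h\|^{p+1}}{(p+1)!}\le\frac\lambda2\|h\|^2 .
$$
Put $\Psi=\psi(1)+\frac\lambda2\|h\|^2$, so that $\Phi(x+h)-\Phi(x)=\langle\nabla\Phi(x),h\rangle+\Psi$. The right inequality follows from
$$
\psi(1)\le\psi(1)+\psi(-1)\le2\sum_{l\text{ even}}c_l+\lambda\|h\|^2 .
$$

By convexity, $0\le\psi\le\psi(1)$ on $[0,1]$. Hence $|\sum_lc_lt^l|\le\Psi$ on that interval. All norms on polynomials of degree at most $p$ are equivalent, so $2\sum_l|c_l|+2\lambda\|h\|^2\le\kappa\Psi$ for some $\kappa(p)\ge1$. Therefore $\hat\Phi_x(h/\kappa)\le\kappa^{-1}\langle\nabla\Phi(x),h\rangle+\kappa^{-2}\kappa\Psi$, which is the left inequality. ∎

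**Lemma 3.2.** If $\delta\le\lambda r^2/32$, Algorithm 2 returns $x\in Q$ with $\Phi(x)-\min_Q\Phi\le\delta$ after $O\big((1+\|x-y\|/r)\log(4/\delta)\big)$ aggregations.

*Proof.* The stopping test succeeds once $\rho\ge4$, so $\rho<8$ throughout. Let $\bar x_\rho$ and $\bar x$ minimize $\Phi$ on $Q_\rho$ and $Q$, respectively. Let $e=\Phi(x)-\Phi(\bar x_\rho)$, which is at most $2$ at the start of each trial.

The step $h=\frac r{2\rho}(\bar x_\rho-x)$ is feasible and decreases $\Phi$ by at least $\frac r{2\rho}e$. Compare the computed step with $h/\kappa$ and apply Lemma 3.1. The new gap is at most $(1-\frac r{2\kappa\rho})e+2\zeta$. Each trial thus ends with $e\le\delta/2+4\kappa\rho\zeta/r\le\delta$. By strong convexity, $\|x-\bar x_\rho\|\le\sqrt{2\delta/\lambda}\le r/4$.

On return, $\|\bar x_\rho-y\|<\rho$, so $\bar x_\rho=\bar x$. If $\rho>r$, the previous test failed, and
$$
\|\bar x-y\|\ge\|\bar x_{\rho/2}-y\|>\rho/4-r/4 .
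$$
In all cases $\rho\le4\|x-y\|+2r$. Summing over the doubled radii gives the count. ∎

*Proof (Theorem 2.4(i)).* Let $x^*$ solve (1). Consider a stage with $f(x_0)-f^*\le E$, as is the case when $E=1$. Note that $\lambda\theta^2=E$.

Apply Lemma 3.2 with $y=y_k$. Strong convexity and $\|x_{k+1}-\bar x\|\le\sqrt{2\delta/\lambda}$ give, for every $u\in Q$,
$$
\Phi(u)\ge\Phi(x_{k+1})+\tfrac\lambda2\|u-x_{k+1}\|^2-\xi,\qquad \xi=\delta+2\sqrt{2\lambda\delta}\le E\theta/10 .
$$
Take $u=(1-\theta)x_k+\theta x^*$, and write $e_k=f(x_k)-f^*$ and $r_k=\|x_{k+1}-y_k\|$. Since $f$ is convex and projection is nonexpansive,
$$
e_{k+1}+\tfrac\lambda2r_k^2+\tfrac E2\|x^*-v_{k+1}\|^2\le(1-\theta)e_k+\tfrac E2\|x^*-v_k\|^2+\xi .
$$
Summing over the $K\le5/\theta$ iterations yields
$$
\theta\sum_{k=1}^Ke_k+\frac\lambda2\sum_{k=0}^{K-1}r_k^2\le2E .
$$
The average of the iterates therefore has error at most $E/2$. By induction, the output is $\varepsilon$-accurate.

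The same inequality gives $\sum_kr_k^2\le4\theta^2$, so $\sum_kr_k/r\le2\theta\sqrt K/r\le5/\theta$. By Lemma 3.2, the stage uses $O(\theta^{-1}\log(1/\varepsilon))$ aggregations. All stages together use $O(\varepsilon^{-2/(3p+1)}\log(1/\varepsilon))$.

To aggregate, each agent rounds the entries of its derivatives in (3), which lie in $[-1,1]$, to multiples of $\zeta/(pn^p)$. The resulting integers are added up a breadth-first tree, and the totals are sent back down. There are $O(n^\beta)$ integers, because $\max\{1,2\lfloor p/2\rfloor\}\le\beta$. Each partial sum has $O(\log(mn/\varepsilon))$ bits. One aggregation thus takes $O(D)$ rounds. ∎

## 4 Hiding a Chain in a Convex Polynomial

The lower bounds come from a problem with two players. Alice holds $f_A$ and Bob holds $f_B$. They send alternating messages $\mu_1,\dots,\mu_R$, starting with Bob. The messages have prescribed lengths, possibly zero, with total $\Lambda$ bits. The output $\hat x\in Q$ is a function of the messages and any shared randomness. Its *error* is $(f_A+f_B)(\hat x)-\min_Q(f_A+f_B)$.

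In Sections 4 and 5, fix any integer $p\ge1$ and reals $b\ge1$ and $0<\gamma\le1/20$. Put $\tau=n^{-\gamma}$. Constants may depend on $p,b,\gamma$. We take $n$ sufficiently large, and $o(1)$ terms are uniform in all other quantities.

The *polynomial case* is the case where $p$ is odd and $b=p$. In that case, a function is *admissible* if it is a polynomial of degree at most $p+1$ in $\mathcal F_\infty$. Otherwise, it is admissible if it belongs to $\mathcal F_p$.

**Theorem 4.1.** Let $1\le R\le\tau^{-1/(6p)}$.

(a) Every deterministic protocol with $\Lambda\le\tau^{11}n^{b+1}$ has error at least $c(R\log n)^{-(3p+1)/2}$ on some admissible pair.

(b) Every randomized protocol with $\Lambda\le\tau^{11}n^{b}$ has error at least $cR^{-(3p+1)/2}$, with probability at least $1/2$, on some admissible pair.

This section constructs the costs. The proof is completed in Section 5.

### 4.1 Convex Forms with Many Independent Directions

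Let $L=\lceil\tau^5n\rceil$. For a vector $y$, define the norm $|y|_L=\max_{|S|\le L}\|y_S\|$.

Call a random matrix $A$ *standard* if it has $n$ columns, $N\le\tau^5n^b$ rows, and independent centered entries bounded by $n^{-1/2}$ in absolute value. Its rows $a_i$ have norm at most one. For fixed unit vectors $x,y$, Hoeffding's inequality gives

$$
\Pr\big(|y^\top Ax|>t\big)\le2e^{-nt^2/2}.\tag{4}
$$

Apply (4) on $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^S$, which give at most $9^{n+|S|}$ pairs. Take a union bound over the at most $N^{|S|}$ sets of each size. With probability $1-o(1)$,

$$
\|A_S\|^2\le C_1\Big(1+\frac{|S|\ln n}{n}\Big)\quad\text{for all }S.\tag{5}
$$

In particular, $\|A_S\|=O(1)$ when $|S|\le L$. Let $S(x)=\{i:|\langle a_i,x\rangle|>\tau\}$. For $x\in2Q$, a subset of $S(x)$ of size $j\le L$ satisfies $j\tau^2=O(1)$. Since $L\tau^2\to\infty$, (5) implies

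$$
|S(x)|=O(\tau^{-2}),\qquad\|A_{S(x)}\|=O(1)\qquad\text{for all }x\in2Q.\tag{6}
$$

**Lemma 4.2.** Let $A$ be standard. With probability $1-o(1)$, there is a function $g$ such that $g/C$ is admissible and, for all $x\in Q$,

$$
g(x)\ge\sum_{i=1}^N\big(|\langle a_i,x\rangle|-\tau\big)_+^{p+1},\tag{7}
$$

$$
g(x)\le\tau\quad\text{whenever }|Ax|_L\le\tau.\tag{8}
$$

*Proof.* We work on the event (5).

*Outside the polynomial case,* let $g$ be the right side of (7). It is convex and $C^p$, and it satisfies (8). For unit vectors $u,v$, the function $t\mapsto\nabla^pg(x+tu)[v]^p$ is piecewise linear. At a point $x'=x+tu\in2Q$, its slope, where defined, has absolute value at most
$$
(p+1)!\sum_{i\in S(x')}|\langle a_i,u\rangle|\,|\langle a_i,v\rangle|=O(1),
$$
by (6). So $\nabla^pg$ is $O(1)$-Lipschitz on $2Q$. All derivatives vanish at the origin, and the bounds of lower order follow.

*In the polynomial case with $p=1$,* we have $N\le L$, and $g(x)=\|Ax\|^2$ works.

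*In the remaining case,* $q=p+1\ge4$ is even and $N\le\tau^5n^{q-1}$. Let $\omega=C_2\sqrt{\ln n/n}$ for a large constant $C_2$, so that $\omega\le\tau$ for large $n$. Write $[t]$ for $t$ clipped to $[-\omega,\omega]$. Define
$$
G(x,y)=\sum_i\langle a_i,x\rangle^{q-2}\langle a_i,y\rangle^2,\qquad
\tilde G(x,y)=\sum_i[\langle a_i,x\rangle]^{q-2}[\langle a_i,y\rangle]^2 .
$$
Since $q$ is even, $G\ge\tilde G$. We claim that, with probability $1-o(1)$,

$$
|\tilde G(x,y)-\mathbb EG(x,y)|\le\tau^2\quad\text{for all unit }x,y.\tag{9}
$$

For a fixed pair, (4) gives $0\le\mathbb EG-\mathbb E\tilde G\le4Nn^{-C_2^2/2}\le\tau^2/4$. The summands of $\tilde G$ are independent and lie in $[0,\omega^q]$. Hence
$$
\Pr\big(|\tilde G-\mathbb E\tilde G|>\tau^2/4\big)\le2\exp\Big(-\frac{\tau^4}{8N\omega^{2q}}\Big)\le2\exp\Big(-\frac{c\,n^{1+\gamma}}{\ln^qn}\Big).
$$
Both $\tilde G$ and $\mathbb EG$ are $qN$-Lipschitz in each argument on $Q\times Q$. A net of the sphere with mesh $\tau^2/(8qN)$ gives $e^{O(n\ln n)}$ pairs. A union bound proves (9).

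Now define the homogeneous polynomial

$$
g(x)=\sum_i\langle a_i,x\rangle^q-\mathbb E\sum_i\langle a_i,x\rangle^q+q\tau^2\|x\|^q.\tag{10}
$$

For unit $x,y$, the inequality $G\ge\tilde G$ and (9) give
$$
\nabla^2g(x)[y]^2\ge q(q-1)\big(G(x,y)-\mathbb EG(x,y)\big)+q^2\tau^2\ge q\tau^2 .
$$
By homogeneity, $g$ is convex on $\mathbb R^n$.

Let $g_0(x)=\sum_i(\langle a_i,x\rangle^q-\omega^q\|x\|^q)_+$. On the unit sphere, $g_0(x)=G(x,x)-\tilde G(x,x)$. Thus (9) and homogeneity imply
$$
g_0(x)\le g(x)\le g_0(x)+(q+1)\tau^2\qquad(x\in Q).
$$
The left inequality gives (7), because $t^q-\tau^q\ge(|t|-\tau)^q$ when $|t|\ge\tau$.

Fewer than $n$ terms of $g_0(x)$ are nonzero. Otherwise, some set $S$ of $n$ rows would have $\|A_S\|^2\ge C_2^2\ln n$, contradicting (5) for large $C_2$. By (5) again, the sum of $\langle a_i,x\rangle^2$ over the nonzero terms is $O(\ln n)$.

The terms outside $S(x)$ therefore contribute $O(\tau^{q-2}\ln n)=o(\tau)$ to $g_0(x)$. This proves (8), since $S(x)$ is empty there. The terms in $S(x)$ contribute $O(1)$ by (6), so $0\le g\le C$ on $Q$. By polarization, the symmetric $q$-linear form of $g$ has norm $O(1)$. This bounds all derivatives of $g$ on $2Q$. ∎

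The subtraction in (10) is what allows so many rows. A plain sum of $q$-th powers has typical size $Nn^{-q/2}$, which limits $N$ to about $n^{q/2}$. After centering, the limit is about $n^{q-1}$.

### 4.2 The Local Costs

Let $M=2^\ell$ be the largest power of two not exceeding $\tau^6n^b$. Then $2\le\ell=O(\log n)$. Let $1\le k\le\tau^{-1/(5p)}$ be an integer, and put $\eta=1/(3\sqrt k)$.

The vertex set is $U=\{0,\dots,k\}\times\{0,1\}^\ell$, where the first coordinate is the *layer*. A *wiring* specifies, at each level $i=1,\dots,k$, two perfect matchings between layers $i-1$ and $i$. The two may coincide. Alice's graph consists of the odd levels, and Bob's of the even levels. Each graph is a union of two matchings on $U$.

Alice has an array $X\in\{\pm n^{-1/2}\}^{U\times n}$. Its row $X_u$ is her *label* for vertex $u$. Each of her two matchings defines a matrix with a row $(X_u-X_v)/2$ for every edge $uv$. Call $X$ *regular* if:

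- $X$ satisfies (5);
- the conclusion of Lemma 4.2 holds for both matching matrices;
- $|\langle X_u,X_v\rangle|\le\tau^2L^{-1/2}$ for all $u\ne v$.

If $X$ is uniform, then $X$ and both matching matrices are standard. Also, $n\tau^4/L$ has order $n^\gamma$. By (4), (5) and Lemma 4.2, a uniform $X$ is regular with probability $1-o(1)$, for every fixed wiring. The same definitions apply to Bob's array $Y$.

Let $g_A$ and $g_B$ be the sums of each player's two functions from Lemma 4.2. With $u_0=(0,0)$, set

$$
f_A(x)=c_0\big(g_A(x)+(\langle X_{u_0},x\rangle-\eta)^2\big),\qquad f_B(x)=c_0\,g_B(x).\tag{11}
$$

A player whose array is not regular uses the zero function. For a small constant $c_0$, both costs are admissible. Each depends only on its owner's graph and array.

Consider a path $u_0,u_1,\dots,u_k$ in the wiring, with $u_i$ in layer $i$. Let $U_A$ be the union of the components of Alice's graph that meet the path, counting isolated vertices. Define $U_B$ likewise.

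**Lemma 4.3.** Suppose that $U_A\cap U_B$ is the path and $|U_A\cup U_B|\le6k$. Suppose also that $X$ and $Y$ are regular, agree on the path, and satisfy

$$
|YX_u|_L\le\tau^2\ \ (u\in U_A\setminus U_B),\qquad|XY_u|_L\le\tau^2\ \ (u\in U_B\setminus U_A).\tag{12}
$$

Then every $x\in Q$ with $|\langle X_{u_k},x\rangle|\le\eta/4$ has error at least $ck^{-(3p+1)/2}$.

*Proof.* Let
$$
x^\circ=\eta\Big(\sum_{u\in U_A}X_u+\sum_{u\in U_B\setminus U_A}Y_u\Big).
$$
The summands are unit vectors with pairwise inner products at most $\tau^2$ in absolute value. So $\|x^\circ\|^2\le\eta^2(6k+36k^2\tau^2)\le1$.

Regularity gives $|XX_u-\mathbf 1_{\{u\}}|_L\le\tau^2$. Together with (12), this yields
$$
|Xx^\circ-\eta\mathbf 1_{U_A}|_L\le6k\eta\tau^2\le\tau .
$$
The indicator $\mathbf 1_{U_A}$ takes equal values at the ends of each of Alice's edges. The edges of a matching are disjoint, so $|Ax^\circ|_L\le\tau$ for each of her matching matrices $A$. By (8), $f_A(x^\circ)\le c_0(2\tau+\tau^2)$. The definition of $x^\circ$ is symmetric in the players, so also $f_B(x^\circ)\le2c_0\tau$. The optimal value is at most $5c_0\tau$.

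Now let $t_i=\langle X_{u_i},x\rangle=\langle Y_{u_i},x\rangle$. If $t_0\le3\eta/4$, the cost at $x$ is at least $c_0\eta^2/16=c_0/(144k)$. Otherwise $\sum_i|t_i-t_{i-1}|\ge\eta/2$. Every edge of the path supplies a row to its owner, so (7) and Jensen's inequality give
$$
(f_A+f_B)(x)\ge c_0\sum_{i=1}^k\Big(\frac{|t_i-t_{i-1}|}2-\tau\Big)_+^{p+1}\ge c_0k\Big(\frac{\eta}{4k}-\tau\Big)_+^{p+1}.
$$
The bound on $k$ implies $\tau=o(k^{-(3p+1)/2})$, and in particular $\tau=o(\eta/k)$. In both cases the error is at least $ck^{-(3p+1)/2}$. ∎

## 5 Proof of Theorem 4.1: Pointer Chasing with Long Labels

### 5.1 Deterministic Protocols

Fix a deterministic protocol and put $k=R\ell$, which is at most $\tau^{-1/(5p)}$ for large $n$. We construct a distribution on $(X,Y)$, depending on the protocol, under which Lemma 4.3 applies to the output with probability $1-o(1)$.

**The wiring.** Let $e_i\in\{0,1\}^\ell$ be the coordinate vector with index $i$ modulo $\ell$. At level $i$, join $(i-1,w)$ to $(i,w)$ and to $(i,w\oplus e_i)$. Independent fair bits $\sigma_1,\dots,\sigma_k$ select the path
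$$
u_i=(i,w_i),\qquad w_0=0,\qquad w_i=w_{i-1}\oplus\sigma_ie_i .
$$
The components at level $i$ are the sets $\{i-1,i\}\times\{w,w\oplus e_i\}$. In an interior layer $i$, one of $U_A,U_B$ therefore has the addresses $w_i,w_i\oplus e_i$, and the other has $w_i,w_i\oplus e_{i+1}$. In each end layer, one of them has only the path vertex. Thus $U_A\cap U_B$ is the path, and $|U_A\cup U_B|\le3(k+1)\le6k$.

For $0\le t<R$, let *block $t$* consist of layers $t\ell,\dots,(t+1)\ell-1$, and let $\sigma^t=(\sigma_{t\ell+1},\dots,\sigma_{(t+1)\ell})$. Block $R$ is layer $k$, and $\sigma^R$ is empty. Let $S_t$ be the part of $U_A\cup U_B$ in block $t$. Split it into the path vertices $P_t$ and the remaining vertices $W_t$. These sets have fixed sizes and are determined by $\sigma^0,\dots,\sigma^t$.

**The resampling process.** Let $Z$ be a uniform array. Write $Z_{(t)}$ for its block $t$ and $Z_{>t}$ for its later blocks. Start with $X^0=Y^0=Z$ and an empty record $\Omega_0$.

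For $t=0,\dots,R$, perform the following steps. They are written for the case where Alice sends $\mu_{t+1}$. When Bob sends it, exchange $X$ and $Y$. The extra message $\mu_{R+1}$ is empty.

1. Compute $\mu_{t+1}$ from $X^t$ and the earlier messages. Set $X^{t+1}=X^t$.
2. Draw the fresh bits $\sigma^t$.
3. Let $\Theta_t=(\Omega_t,\sigma^t,Z_{P_t},Z_{>t})$. Draw $Y^{t+1}$ from the conditional law of $Y^t$ given $\Theta_t$. Given $\Theta_t$, this draw is independent of everything defined so far.
4. Record $\Omega_{t+1}=(\Omega_t,\mu_{t+1},\sigma^t,X^{t+1}_{S_t},Y^{t+1}_{S_t})$.

The final input is $(X,Y)=(X^{R+1},Y^{R+1})$.

Step 3 preserves the joint law of $\Theta_t$ and the resampled array. By induction, $X^t$ and $Y^t$ agree with $Z$ on blocks $t,\dots,R$, and $X^{t+1}$ and $Y^{t+1}$ agree with $Z$ on $P_t$. Every record contains the earlier ones, so for all $t$,

$$
(\Omega_t,X)\overset{d}{=}(\Omega_t,X^t),\qquad(\Omega_t,Y)\overset{d}{=}(\Omega_t,Y^t).\tag{13}
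$$

In particular, $X$ and $Y$ are each uniform, so both are regular with probability $1-o(1)$.

By (13), every almost sure relation between a record and one current array also holds for the corresponding final array. Hence $X_{S_t}$ and $Y_{S_t}$ have their recorded values, and the final arrays agree on the path. Likewise, $X$ reproduces each recorded message of Alice from the preceding messages, and $Y$ does so for Bob. The transcript on input $(X,Y)$ is therefore exactly $\mu_1,\dots,\mu_R$.

**Entropy of the labels.** For a random tuple $V$ of $j$ labels, define its *deficiency* given $\Xi$ by
$$
\operatorname{def}(V\mid\Xi)=jn-H(V\mid\Xi).
$$
Deficiency is nonnegative, obeys the chain rule, and does not decrease under further conditioning. Put
$$
\delta_t=\operatorname{def}(Z_{S_t}\mid\Omega_t,\sigma^t,Z_{>t}).
$$
The chain rule gives $\operatorname{def}(Z_{W_t}\mid\Theta_t)\le\delta_t$. Given $\Theta_t$, the resampled labels on $W_t$ have the same law as $Z_{W_t}$. Consequently,

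$$
\operatorname{def}(X^{t+1}_{W_t}\mid\Theta_t)\le\delta_t,\qquad\operatorname{def}(Y^{t+1}_{W_t}\mid\Theta_t)\le\delta_t.\tag{14}
$$

**Lemma 5.1.** For $0\le t\le R$, we have $\delta_t\le12k\tau^5n$.

*Proof.* Clearly $\delta_0=0$. Fix $t<R$, and let $V$ be the resampled labels on $W_t$. Define
$$
\Gamma=(\Omega_t,\mu_{t+1},Z_{(t)},Z_{>t+1}),\qquad\Gamma'=(\Gamma,\sigma^t,\sigma^{t+1}).
$$
The variables conditioned on in $\delta_{t+1}$ are functions of $(\Gamma',V)$. Hence

$$
\delta_{t+1}\le\operatorname{def}(Z_{S_{t+1}}\mid\Gamma')+I(V;Z_{S_{t+1}}\mid\Gamma').\tag{15}
$$

The second term is at most $\operatorname{def}(V\mid\Gamma',Z)$. The pair $(\Gamma',Z)$ determines $\Theta_t$ and is independent of $V$ given $\Theta_t$. By (14), this term is at most $\delta_t$.

For the first term, fix a value of $\Gamma$ and order the vertices of block $t+1$. Under this conditioning, let $d_u\ge0$ be the deficiency of $Z_u$ given the earlier labels in that block. For a fixed subset $S$ of the block, the chain rule bounds the deficiency of $Z_S$ by $\sum_{u\in S}d_u$, with equality for the whole block.

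The bits $\sigma^t,\sigma^{t+1}$ are independent of $(\Gamma,Z)$, and $\sigma^t$ randomizes all $\ell$ coordinates of the address. So each vertex of block $t+1$ belongs to $S_{t+1}$ with conditional probability at most $3/M$. Averaging gives
$$
\operatorname{def}(Z_{S_{t+1}}\mid\Gamma')\le\frac3M\operatorname{def}(Z_{(t+1)}\mid\Gamma)\le\frac3MH(\Omega_t,\mu_{t+1}).
$$
The last step uses the independence of the blocks of $Z$.

The full record has at most $\Lambda+k+12kn\le2\tau^{11}n^{b+1}$ bits, while $M\ge\tau^6n^b/2$. Thus (15) gives $\delta_{t+1}\le\delta_t+12\tau^5n$. Since $R\le k$, the lemma follows. ∎

*Proof (Theorem 4.1(a)).* Let $\mathcal B(\Xi)$ be a set containing at most a fraction $2^{-a}$ of all labels. A random label $V$ satisfies $H(V\mid\Xi)\le1+n-a\Pr(V\in\mathcal B(\Xi))$, and so

$$
\Pr\big(V\in\mathcal B(\Xi)\big)\le\frac{\operatorname{def}(V\mid\Xi)+1}{a}.\tag{16}
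$$

For a regular array $Y'$, let $\mathcal B(Y')$ be the set of labels $z$ with $|Y'z|_L>\tau^2$. For other arrays, let it be empty. If $z\in\mathcal B(Y')$, then $y^\top Y'_Sz>\tau^2/2$ for some set $S$ of $\min\{L,|U|\}$ rows and some $y$ in a $1/2$-net of the unit sphere of $\mathbb R^S$. By (5), $\|Y'_S\|=O(1)$. Hoeffding's inequality bounds the fraction of such labels by
$$
(5|U|)^Le^{-c\tau^4n}\le2^{-c'\tau^4n},
$$
because $L\ln n=o(\tau^4n)$.

Take a vertex $u$ in a fixed position of the list $W_t$. The arrays $X^{t+1}$ and $Y^{t+1}$ are independent given $\Theta_t$. Thus (14) implies $\operatorname{def}(X^{t+1}_u\mid Y^{t+1})\le\delta_t$. By (16) and Lemma 5.1,
$$
\Pr\big(X^{t+1}_u\in\mathcal B(Y^{t+1})\big)=O(k\tau).
$$
This event depends only on $(\Omega_{t+1},Y^{t+1})$, and $X_u=X^{t+1}_u$ almost surely. By (13), $\Pr(X_u\in\mathcal B(Y))=O(k\tau)$. The same argument applies with the players exchanged. There are $O(k)$ such events, and $k^2\tau=o(1)$. Hence (12) holds with probability $1-o(1)$.

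Finally, $\hat x$ is determined by $\Omega_R$, and $X_{u_k}=Z_{u_k}$ has deficiency at most $\delta_R$ given $\Omega_R$. The fraction of labels $z$ with $|\langle z,\hat x\rangle|>\eta/4$ is at most $2e^{-n\eta^2/32}\le2^{-c\tau^4n}$. By (16), $|\langle X_{u_k},\hat x\rangle|\le\eta/4$ with probability $1-o(1)$.

Some outcome therefore meets all hypotheses of Lemma 4.3 with $x=\hat x$. Since $k=O(R\log n)$, part (a) follows. ∎

### 5.2 Randomized Protocols

Here the labels are public and the wiring is private. The argument follows the classical pointer-chasing scheme [18].

*Proof (Theorem 4.1(b)).* Put $k=R$, and let $X=Y=Z$ be uniform. Let $\pi_1,\dots,\pi_k$ be independent uniform permutations of $\{0,1\}^\ell$, independent of $Z$. Both matchings at level $i$ are given by $\pi_i$. The path has addresses $w_0=0$ and $w_i=\pi_i(w_{i-1})$. Both $U_A$ and $U_B$ equal the path, so (12) is vacuous.

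Fix $Z$ and the shared randomness. Let $\Omega_t=(\mu_1,\dots,\mu_t,\pi_1,\dots,\pi_{t-1})$. Let $\nu_t$ be the expected total variation distance between the uniform law and the law of $w_t$ given $\Omega_t$. Bob speaks first and Alice owns $\pi_1$, so $\nu_1=0$.

The inputs consistent with a value of $\Omega_t$ form a product set. The players' permutations therefore remain independent given $\Omega_t$. Both $\pi_t$ and $\mu_{t+1}$ come from the player who does not own $\pi_{t+1}$, so revealing them leaves the conditional law of $\pi_{t+1}$ unchanged. Let $d(w)\in[0,1]$ be the distance from uniform of $\pi_{t+1}(w)$ given $\Omega_t$. Then

$$
\nu_{t+1}=\mathbb E\,d(w_t)\le\nu_t+\frac1M\sum_w\mathbb E\,d(w).\tag{17}
$$

We have $I(\pi_{t+1};\Omega_t)\le\Lambda$. For a set $J$ of $j=\lceil\tau^2M\rceil$ addresses, the restriction of $\pi_{t+1}$ to $J$ has entropy at least $j\log_2(M-j)$. Subadditivity gives
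$$
\frac1j\sum_{w\in J}\big(\log_2M-H(\pi_{t+1}(w)\mid\Omega_t)\big)\le\frac\Lambda j+\log_2\frac M{M-j}=O(\tau^2).
$$
Average over $J$, and apply the inequalities of Pinsker and Jensen. The last term of (17) is $O(\tau)$, so $\nu_k=O(k\tau)=o(1)$.

The output is determined by $\Omega_k$. If $Z$ satisfies (5), then by (6) only $O(\tau^{-2})=o(M)$ vertices have $|\langle Z_u,\hat x\rangle|>\eta/4$. The endpoint $u_k$ avoids them with probability $1-o(1)$. So Lemma 4.3 applies with probability $1-o(1)$ over the input and the shared randomness. Averaging yields a fixed input as claimed. ∎

## 6 Proof of Theorem 2.4(ii) and (iii): From Two Players to a Network

Return to the value of $p$ in (2), and consider an $\varepsilon$-accurate protocol with $T$ rounds. We may assume $T\le\Delta/\varepsilon$, since otherwise both bounds hold.

Give $f_A$ to every agent in one of the separated sets, $f_B$ to every agent in the other, and zero to all remaining agents. Then $f=\alpha(f_A+f_B)$.

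**Simulation.** Suppose that both players know all network messages through round $t$. By induction on $j$, Alice can compute the messages sent in round $t+j$ by every agent at distance at least $j$ from Bob's set. She can thus compute everything her own set sends in the next $\Delta$ rounds. Bob can do the same for his set. Once they exchange these messages, both can reconstruct the rest of those rounds, since the other agents have no private input.

At the end, Alice computes the output of one of her agents. She sends the index of a nearest point in a fixed $\varepsilon$-net of $Q$. Since $f$ is $1$-Lipschitz, this gives a two-player protocol with the same success probability and error at most $2\varepsilon/\alpha$. Its parameters satisfy

$$
R=2\lceil T/\Delta\rceil+2,\qquad\Lambda\le m^2TB+O(n\log(1/\varepsilon)).\tag{18}
$$

**Choice of parameters.** For (ii), take $b=p$ if $p=2\lfloor\beta/2\rfloor+1$. This is the polynomial case. Otherwise $p=s$, and we take $b=\beta+1$. In both cases set $\beta'=b+1$.

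For (iii), take $b=\beta+1$ if $p=s$, which includes the case $s\le\beta$. Otherwise $\lfloor\beta\rfloor$ is even and $p=\lfloor\beta\rfloor+1$, and we take $b=p$. In both cases set $\beta'=b$.

With each of these choices, $\beta'>\beta$ and all admissible functions belong to $\mathcal F_s$. Let $\gamma=\min\{1/20,(\beta'-\beta)/12\}$. If $n\ge(m/\varepsilon)^C$ with $C$ large enough, then $n$ is large enough for Theorem 4.1. Since $T\le\Delta/\varepsilon\le m/\varepsilon$, (18) also gives
$$
R\le\tau^{-1/(6p)},\qquad\Lambda\le n^{\beta+\gamma}\le\tau^{11}n^{\beta'}.
$$

Theorem 4.1 now yields $2\varepsilon/\alpha\ge c(R\log n)^{-(3p+1)/2}$ in case (ii), and $2\varepsilon/\alpha\ge cR^{-(3p+1)/2}$ in case (iii). Substituting $R\le2T/\Delta+4$ proves both claims. ∎

## 7 Discussion and Open Problems

**Related Work:** Arjevani and Shamir [6] and Scaman et al. [19] proved round lower bounds under span restrictions on the iterates. Splitting alternate links of a chain between distant agents comes from those papers. Bounds on total communication without such restrictions appear in [5, 10, 21]. To our knowledge, none of this work gives the dependence of the optimal high-order rate on message size.

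The chain of $(p+1)$-th powers comes from oracle lower bounds [7, 15]. See [9, 23] for randomized and parallel lower bounds. Flattening a link near zero, as in the nonpolynomial case of Lemma 4.2, was used in [22]. A polynomial cannot have such a flat region, and the centered form (10) takes its place. The scale $n^{q-1}$ is familiar from the concentration of sums of random rank-one tensors, for which sharp bounds are given in [4].

Section 5.2 adapts the method of Nisan and Wigderson [18]; pointer chasing on permutations is also studied in [8]. Loff and Mukhopadhyay [13] proved deterministic lifting theorems for equality of long strings. Section 5.1 relies on the same source of hardness, while also tracking rounds and keeping the labels nearly orthogonal.

The upper bound is mainly a synthesis. Accelerated proximal methods of higher order go back to [14]. Ahookhosh and Nesterov [3] used derivatives of order $2\lfloor p/2\rfloor$ to solve proximal problems of order $p$, extending [16]. Fixing the proximal parameters in advance and amortizing the inner work is due to Kovalev and Gasnikov [12]. The rescaling in Lemma 3.1 follows iterative refinement [1].

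**Randomization when $\lfloor\beta\rfloor$ is odd:** We do not determine the randomized rate when $\lfloor\beta\rfloor$ is odd and $s>\beta$. Random fingerprints make equality tests cheap, so the argument of Section 5.1 does not apply. Running Section 6 with Theorem 4.1(b) at order $p+2$ shows that randomization gains at most one row of the table in Section 1. Whether it can beat $T^{-5}$ for $3\le\beta<4$ is left open.

**Moderate dimension:** Our lower bounds need $n$ to be a large power of $m/\varepsilon$, and this power grows as $\beta$ approaches the next threshold. The exact tradeoff among $n$, $B$ and $\varepsilon$ in smaller dimension is a separate question. Structured costs, such as logistic losses, may also allow faster rates.

**Local computation:** For $p\le3$, each step of Algorithm 2 minimizes a convex quadratic over an intersection of three balls. For larger $p$, we count only communication and make no claim about running time.

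## 8 Conclusions

For convex costs with Lipschitz derivatives through order $s$ and messages of $n^\beta$ words, the optimal dimension-independent round complexity of deterministic protocols on a fixed network is $\varepsilon^{-2/(3p+1)}$, up to logarithms, where $p=\min\{s,2\lfloor\beta/2\rfloor+1\}$. With Hessian-sized messages, the optimal rate is $T^{-7/2}$ for $s=2$ and $T^{-5}$ for every $s\ge3$, and randomization does not improve either exponent. To beat $T^{-5}$ by a polynomial factor, a deterministic protocol needs messages of $n^{4-o(1)}$ words, nearly enough to send a whole quartic polynomial.
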